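\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sign}{sign}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Byzantine Fault Tolerance\\ of signSGD with Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In signSGD with majority vote, workers send only the signs of their gradients, which saves bandwidth and limits the influence of faulty workers. Mengoli, Moll, Strozzi and El-Mhamdi stated an explicit convergence rate for this method against \emph{omniscient} and \emph{colluding} adversaries, assuming unimodal and symmetric gradient noise. We give a short, self-contained proof of that rate with its stated constants. The proof pairs each narrowly lost vote with the vote won by the same margin, which is at least as likely. After this pairing, Chebyshev's inequality is all that is needed about the noise. Gauss's inequality, the signal-to-noise case analysis, Cantelli's inequality and the identification of an optimal attack drop out, and so does the assumption of unimodality and symmetry.
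\end{abstract}

\section{Introduction}

A distributed learning system has to keep its messages short, and it has to withstand participants that do not follow the protocol. The signSGD algorithm with majority vote~\cite{BWAA18} addresses both needs by holding an election on the sign of each gradient coordinate. Its guarantees were first extended to adversaries that act blindly~\cite{BZAA19}, and then to \emph{Byzantine} ones, which may see everything and act together~\cite{AM22,MMSE25,PDE26}.

We revisit the main theorem of Mengoli, Moll, Strozzi and El-Mhamdi~\cite[Theorem~3.7]{MMSE25}. Suppose that an honest worker finds the correct sign with probability $p$, and that a fraction $\alpha<1-\frac1{2p}$ of the $Q$ workers is Byzantine. The theorem gives a non-convex convergence rate whose noise term decreases as $1/\sqrt Q$. Most of the effort in its proof goes into a fine estimate for a single worker, based on the shape of the noise. The vote count enters only through its mean and variance.

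Our contribution is to observe that it is easier to use the shape of the vote count. This count is binomial, so its probabilities increase up to the mean, whatever the noise. That fact halves the usual bound on the loss caused by the vote, and Chebyshev's inequality for a single worker then gives exactly the stated constant.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:comparative} compares it with earlier arguments and credits the ideas it borrows. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} treats two variants of the statement and is not used in the proof.

\section{Model}
\label{sec:model}

The workers minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ by Algorithm~\ref{alg}. Signs are taken coordinatewise with $\sign(0)=0$, so a tied vote leaves its coordinate unchanged. Table~\ref{tab} collects the notation.

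\begin{algorithm}[ht]
\caption{\textsc{signSGD} with majority vote~\cite{BWAA18}, without weight decay.}
\label{alg}
\begin{algorithmic}
\Require starting point $x_0$, learning rate $\eta$, mini-batch size $n$.
\For{$k=0,\dots,K-1$}
\State Each honest worker averages $n$ stochastic gradients at $x_k$ and sends the sign of the average.
\State The server adds the $Q$ messages to obtain $O_k$.
\State $x_{k+1}\gets x_k-\eta\sign(O_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering\small
\caption{Notation}
\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Q$, $M$ & Number of workers, and number $M=(1-\alpha)Q$ of honest ones.\\
$f_k$, $g_k$, $g_{k,i}$ & The value $f(x_k)$, the gradient $\nabla f(x_k)$, and its coordinate $i$.\\
$\E_k$ & Expectation given everything that happened before step $k$.\\
$r_{k,i}$ & Probability, given the same past, that an honest worker sends $\sign(g_{k,i})$ in coordinate $i$.\\
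\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Omniscient Adversaries]
\label{def}
A fixed set of $\alpha Q$ workers sends arbitrary vectors in $\{-1,0,1\}^d$. They may choose these jointly, knowing $f$, the entire past, and the current samples of every worker.
\end{definition}

\section{Analysis}
\label{sec:analysis}

We bound from below the expected progress $\E_k[g_{k,i}\sign(O_{k,i})]$ in one coordinate, and then sum over coordinates and steps.

\subsection{Assumptions}

We keep the first three assumptions of~\cite{MMSE25}, written in the coordinatewise form of~\cite{BZAA19} to which $\|L\|_1$ and $\|\sigma\|_1$ refer. Scalar constants correspond to vectors with equal entries.

\begin{assumption}[Lower Bound]
\label{a1}
There is a constant $f_*$ with $f\ge f_*$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{a2}
There are $L_1,\dots,L_d\ge0$ such that, for all $x$ and $y$,
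\[
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac12\textstyle\sum_i L_i(y_i-x_i)^2 .
\]
\end{assumption}

\begin{assumption}[Variance Bound]
\label{a3}
Given the past, the honest stochastic gradients at step $k$ are independent draws from one distribution, with mean $g_k$ and variance at most $\sigma_i^2$ in coordinate~$i$.
\end{assumption}

In~\cite{MMSE25} the success probability $r_{k,i}$ is treated as a single number $p$. We only need $p$ to be a lower bound for it.

\subsection{Bounding Every Attack at Once}

Fix $k$ and $i$ with $g_{k,i}\ne0$, and let $Z$ count the honest workers that send $\sign(g_{k,i})$. Each of them contributes $1$ to $\sign(g_{k,i})\,O_{k,i}$, and each of the other $Q-Z$ workers contributes at least $-1$. The total is at least $2Z-Q$. Hence, for every outcome and every attack,
\begin{equation}
\label{eq:attack}
g_{k,i}\sign(O_{k,i})\ \ge\ |g_{k,i}|\sign(Z-Q/2).
\end{equation}

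\subsection{Convergence Against Omniscient Adversaries}

\begin{lemma}[Expected Outcome of a Vote]
\label{lem}
Let $Z\sim\mathrm{Binomial}(M,r)$, and let $Q$ be a positive integer with $Q<2Mr$. Then
\[
\E\sign(Z-Q/2)\ \ge\ 1-\frac{\sqrt{Mr(1-r)}}{2Mr-Q}.
\]
\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $r<1$. Put $V=Z-Q/2$ and $\mu=\E V>0$. The probabilities of $Z$ increase up to its mean, because
\[
\frac{\Prob[Z=j]}{\Prob[Z=j-1]}=\frac{(M-j+1)r}{j(1-r)}\ge1\qquad\text{for }1\le j\le Mr.
\]
Since $Q/2-v$ is an integer exactly when $Q/2+v$ is, we get $\Prob[V=-v]\le\Prob[V=v]$ for $0<v<\mu$.

The function $h(v)=\sign(v)-\min(1,v/\mu)$ is negative only on $(-\mu,0)$, and it is odd on $(-\mu,\mu)$. Pairing $-v$ with $v$ therefore gives $\E h(V)\ge0$. Using $\min(a,b)=\frac12(a+b-|a-b|)$, we conclude that
\[
\E\sign(V)\ \ge\ \E\min(1,V/\mu)\ =\ 1-\frac{\E|V-\mu|}{2\mu}\ \ge\ 1-\frac{\sqrt{\operatorname{Var}V}}{2\mu}.\qedhere
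\]
\end{proof}

\begin{theorem}[Non-convex Convergence Rate]
\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, run $K$ steps of Algorithm~\ref{alg} with $\eta=\sqrt{(f_0-f_*)/(\|L\|_1K)}$ and $n=K$, so that each honest worker draws $N=K^2$ stochastic gradients. Let $p>0$ satisfy $r_{k,i}\ge p$ whenever $g_{k,i}\neq0$, and let $\alpha<1-\frac1{2p}$. Then, against any adversaries as in Definition~\ref{def},
\begin{equation}
\label{eq:main}
\left[\frac1K\sum_{k=0}^{K-1}\E\|g_k\|_1\right]^2\le\frac4{\sqrt N}\left[\frac{\|\sigma\|_1}{4\sqrt Q}\,\frac{\sqrt{(1-\alpha)p}}{(1-\alpha)p-\frac12}+\sqrt{\|L\|_1(f_0-f_*)}\right]^2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\eta>0$, since otherwise every iterate is the minimizer $x_0$. The condition on $\alpha$ says that $2Mp>Q$. Put
\[
c=\frac{\sqrt{Mp}}{2Mp-Q}=\frac1{2\sqrt Q}\,\frac{\sqrt{(1-\alpha)p}}{(1-\alpha)p-\frac12}.
\]

Condition on the past at step $k$, take $i$ with $g_{k,i}\ne0$, and write $r=r_{k,i}$. Then $Z\sim\mathrm{Binomial}(M,r)$. An honest worker misses the sign only if its average is off by at least $|g_{k,i}|$, so Chebyshev's inequality gives $|g_{k,i}|\sqrt{1-r}\le\sigma_i/\sqrt K$. By~\eqref{eq:attack} and Lemma~\ref{lem},
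\begin{equation}
\label{eq:progress}
\E_k[g_{k,i}\sign(O_{k,i})]\ \ge\ |g_{k,i}|-|g_{k,i}|\sqrt{1-r}\,\frac{\sqrt{Mr}}{2Mr-Q}\ \ge\ |g_{k,i}|-\frac{c\,\sigma_i}{\sqrt K}.
\end{equation}
The last step also uses $r\ge p$ and the fact that $(2u-Q)/\sqrt u$ increases with $u$. The resulting bound is trivially true when $g_{k,i}=0$.

Sum over $i$ and apply Assumption~\ref{a2}. All expectations are finite because $x_k$ takes finitely many values, and we obtain
\[
\E f_{k+1}\le\E f_k-\eta\,\E\|g_k\|_1+\eta\,\frac{c\|\sigma\|_1}{\sqrt K}+\frac{\eta^2\|L\|_1}2 .
\]
Summing over $k$ and using $f_K\ge f_*$ gives
\[
\frac1K\sum_{k=0}^{K-1}\E\|g_k\|_1\le\frac{c\|\sigma\|_1}{\sqrt K}+\frac{f_0-f_*}{\eta K}+\frac{\eta\|L\|_1}2
=\frac2{\sqrt K}\left[\frac c2\|\sigma\|_1+\frac34\sqrt{\|L\|_1(f_0-f_*)}\right].
\]
Squaring proves~\eqref{eq:main}, since $\frac34\le1$ and $K=\sqrt N$.
\end{proof}

\paragraph{Role of the Pairing.} The mean and variance of $V$ alone cannot give Lemma~\ref{lem}. If $V$ is equally likely to be $-\varepsilon$ or $2+\varepsilon$, then $\E\sign(V)=0$, while $1-\sqrt{\operatorname{Var}V}/(2\mu)=(1-\varepsilon)/2$. The pairing excludes such laws, in which narrow defeats are common and narrow victories never occur.

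\section{Comparative Analysis}
\label{sec:comparative}

\subsection{The Original Argument}

The proof in~\cite{MMSE25} has four stages.
\begin{itemize}
\item It argues that opposing the true gradient is the most damaging attack. Inequality~\eqref{eq:attack} makes any comparison between attacks unnecessary.
\item It shows that $p(1-p)/(p-\frac12)^2\le4/S_i^2$, where $S_i$ is the signal-to-noise ratio. This rests on Gauss's inequality for unimodal laws, followed by a two-case comparison of functions. Applying it to a mini-batch also requires that averaging preserve symmetric unimodality. We replace the entire stage by Chebyshev's inequality.
\item It bounds the probability of a lost vote through Cantelli's inequality. Lemma~\ref{lem} takes the place of this stage and has half the error term.
\item It refers to~\cite{BZAA19} for the descent argument, which we have written out.
\end{itemize}

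The last display of that proof differs from the theorem it accompanies: it has $p-\frac12$ where~\eqref{eq:main} has $\sqrt p$. A factor of $4$ is lost in its derivation. The second stage gives $\sqrt{p(1-p)}\le2(p-\frac12)/S_i$, so the failure probability has the prefactor $1/(S_i\sqrt Q)$ instead of $1/(4S_i\sqrt Q)$. Once corrected, that display has $4(p-\frac12)$ in place of $\sqrt p$, and it implies~\eqref{eq:main} only for $p\le(17+\sqrt{33})/32\approx0.71$. Theorem~\ref{thm} proves the theorem as stated, for all $p$. Appendix~\ref{app} also recovers the corrected display, with $\sqrt3$ in place of $4$.

\subsection{Other Analyses and Borrowed Ideas}

The closest earlier argument is that of Akoun and Meyer~\cite{AM22}. It already contains the threshold $\alpha<1-\frac1{2p}$, the reduction to the honest binomial count, and the use of Chebyshev's inequality for one worker. It treats the vote by Cantelli's inequality and reaches a weaker form of~\eqref{eq:main}, with $\sqrt2$ in place of $\sqrt{(1-\alpha)p}$. Its single-worker bound $1/(2S_i^2)$ is stated for general noise, but the factor $\frac12$ relies on symmetry. One can reach~\eqref{eq:main} along that route by bringing back Gauss's inequality and the assumption on the noise, as in the second half of Appendix~\ref{app}. The pairing avoids both.

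Paz, Danjou and El Mhamdi~\cite{PDE26} prove convergence for every $\alpha<\frac12$, with no condition on $p$ or on the shape of the noise. They too handle all attacks by a deterministic inequality. Their Lemma~5.1 bounds the indicator of a wrong vote by a multiple of the fraction of honest workers that err. The multiple is at least one, so this estimate does not give the factor $1/\sqrt Q$ in~\eqref{eq:main}.

The telescoping argument comes from~\cite{BWAA18}. Safaryan and Richt\'arik~\cite{SR21} analyze the expected sign of the vote under bounds on success probabilities, without adversaries. It is also known that a monotone density halves Markov's bound. Huber proves this by comparing a step with a ramp~\cite{Hub19}, and gives discrete versions in~\cite{Hub21}. Lemma~\ref{lem} is a lattice form of that device. What we add is its use on the vote count, where the monotonicity costs no assumption.

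\section{Conclusion}
\label{sec:conclusion}

The convergence rate stated in~\cite{MMSE25} follows from one pairing of binomial probabilities, Chebyshev's inequality and a telescoping sum. It holds with the stated constants against every attack, and the noise need not be unimodal or symmetric.

\paragraph{Limitations.} We inherit the hypothesis that the success probability stays above $1/(2(1-\alpha))$ along the trajectory. For $\alpha>0$ this can fail when a gradient coordinate is small compared with the mini-batch noise; \cite{PDE26} covers that regime. We also make no claim about the uncorrected last display in the proof of~\cite{MMSE25}, which is stronger than their theorem.

\appendix

\section{Two Variants Under Unimodal, Symmetric Noise}
\label{app}

In this appendix only, we add the fourth assumption of~\cite{MMSE25}: every coordinate of the noise is unimodal and symmetric about $0$. We use two classical facts~\cite[Chapter~1]{DJ88}. Sums of independent variables of this kind are again of this kind (Wintner). Each such variable is distributed as $UY$, with $U$ uniform on $[-1,1]$ and $Y\ge0$ independent of $U$ (Khintchine).

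In the setting of~\eqref{eq:progress}, put $a=|g_{k,i}|>0$ and $s=\sigma_i/\sqrt K$, and write the mini-batch noise as $UY$. Then $\E Y^2\le3s^2$ and, with $a/0=\infty$,
\begin{equation}
\label{eq:mix}
2r-1=\Prob[|UY|<a]=\E\min(1,a/Y).
\end{equation}

\paragraph{A Numerator Proportional to $p-\frac12$.} By~\eqref{eq:mix} and Jensen's inequality,
\[
2r-1\ge\E\frac a{\sqrt{a^2+Y^2}}\ge\frac a{\sqrt{a^2+3s^2}},
\qquad\text{so}\qquad a\sqrt{r(1-r)}\le\sqrt3\,s\,(r-\tfrac12).
\]
The ratio $(2Mr-Q)/(r-\frac12)=2M-\alpha Q/(r-\frac12)$ is nondecreasing in $r$. Hence~\eqref{eq:progress} holds with $c=\sqrt{3M}\,(p-\frac12)/(2Mp-Q)$, and~\eqref{eq:main} holds with $\sqrt3\,(p-\frac12)$ in place of $\sqrt p$.

\paragraph{Arbitrary Tie-Breaking.} Suppose that the server resolves ties by any rule, even an adversarial one. With $V$ and $\mu$ as in the proof of Lemma~\ref{lem}, the expected progress is at least $a-2a\,\Prob[V\le0]$, and
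\[
2\,\Prob[V\le0]\le\frac{2\,\E(\mu-V)_+}{\mu}=\frac{\E|V-\mu|}{\mu}\le\frac{2\sqrt{Mr(1-r)}}{2Mr-Q}.
\]
Since $u^2(1-u)\le\frac4{27}$ for $u\ge0$, equation~\eqref{eq:mix} gives Gauss's bound
\[
1-r=\tfrac12\,\E(1-a/Y)_+\le\frac{2\,\E Y^2}{27a^2}\le\frac{2s^2}{9a^2}.
\]
Thus $2a\sqrt{1-r}\le s$, and the expected progress is at least $a-cs$ with the original $c=\sqrt{Mp}/(2Mp-Q)$. The bound~\eqref{eq:main} follows unchanged.

\end{document}
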